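# The Critical Detection Probability for Smoothing in the Extended Object Random Matrix Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how often an extended object must be detected for its extent matrix to be estimated with bounded relative error. We study the factorised random matrix model in dimension $d$, with a Wishart transition with $n$ degrees of freedom, $N$ measurements per detection, negligible sensor noise, and Markovian missed detections. For $n-d+1\ge3\beta$ and $N>d+2\beta$, a smoother whose relative error has a bounded moment of order $\beta$ exists if and only if the probability of a detection after a miss exceeds an explicit critical value. This value is asymptotic to $\beta^2/(4n)$ as $n\to\infty$, in every dimension, and a closed form smoother based on the matrix geometric mean works whenever it is exceeded. The Gaussian inverse Wishart smoother of Granström and Bramstång needs a probability that is asymptotically at least $4(1+d/\beta)$ times as large. We also find the critical values for filters and for smoothers that combine the scatter matrices with nonnegative scalar weights. Both are strictly larger than the optimal one.

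## I. Introduction

An extended object produces several sensor returns per scan, so a tracker can estimate its shape together with its position [1]. In the random matrix model [2], [3], the shape is an ellipsoid described by a positive definite matrix, which changes according to a Wishart transition density. Granström and Bramstång [4] derived closed form Gaussian inverse Wishart (GIW) smoothers for this model and tested them under missed detections. A variational smoother was later developed in [5]. Exact backward sampling is available for a different, matrix beta, transition [6].

The lower bounds that we know of for extent and covariance estimation are of Cramér–Rao type [7], [8]. They do not say how long an object may stay hidden before its extent is lost. For the Kalman filter, the corresponding question leads to the critical arrival probability of Sinopoli et al. [9], and Markovian losses are treated in [10]. There the error grows because the dynamics are unstable. In the random matrix model the mean extent is constant, and the error grows because the process noise is multiplicative.

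This paper answers the question for the factorised model. Under the assumptions of Section III, the contributions are:

- A lower bound for every smoother, which gives a necessary detection probability in closed form.
- A closed form smoother that has bounded error at every larger detection probability.
- A proof that the GIW smoother of [4] fails up to a detection probability that, for large $n$, is at least four times the necessary one.
- The critical values for filters and for linear smoothers. The latter shows that retuning scalar weights cannot close the gap.

For example, take $d=2$, $n=100$ and $N=10$, as in [4]. The mean square relative error of the GIW smoother is unbounded when occlusions last 13 scans on average. That of the new smoother is bounded for averages up to 98 scans, and no smoother tolerates 99.

Several ingredients are known. Geometric mean interpolation of covariance matrices is standard [11]. The analysis of matrix random walks through triangular factors goes back to work on Lyapunov exponents [12]; see also [13]. The power functions and the point reflection used below belong to harmonic analysis on symmetric cones [14]. Brownian bridges concentrate near geodesics in pinched negative curvature, but this can fail in symmetric spaces of higher rank [15]. The main new tool is Lemma 4, which gives the exact exponential rate of the moments of the distance between the Wishart walk at the centre of a gap and the geometric mean of the two ends.

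Section II states the problem and Section III reviews the model. The lower bound and the matching smoother are in Section IV. Section V treats the GIW smoother, filters and linear smoothers, and Section VI compares the critical values. Section VII concludes. All proofs are in the Appendix.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $X\preceq Y$ | $Y-X$ is positive semi-definite |
| $\Vert X\Vert$ | spectral norm |
| $\lambda_1(X)\ge\dots\ge\lambda_d(X)$ | eigenvalues |
| $\mathcal W(n,V)$ | Wishart distribution with $n$ degrees of freedom and mean $nV$ [16] |
| $\psi$ | digamma function |
| $c,\ C$ | positive constants that depend only on $d,n,N,\beta$ and may change between lines |
| $x\asymp y$ | $cy\le x\le Cy$ |

## II. Problem formulation

Let $X_k$ be the $d\times d$ extent matrix at time $k=0,\dots,K$. Let $\delta_k=1$ if the object is detected at time $k$, and $\delta_k=0$ otherwise. A *smoother* is any family of estimates $\hat X_{k|K}$ computed from $\delta=(\delta_0,\dots,\delta_K)$ and all measurements. A *filter* is a smoother whose estimate at time $k$ uses only the data up to time $k$.

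We measure the error by the factor

$$
e(X,Y)=\min\{t\ge1:\ t^{-1}X\preceq Y\preceq tX\},
$$

with $e=\infty$ if $Y$ is not positive definite. Thus $\sqrt e$ is the smallest dilation by which each ellipsoid covers the other, and $\log e$ is the Thompson metric. The factor is invariant under a common congruence, and $e(X,Z)\le e(X,Y)e(Y,Z)$.

For $\beta>0$, a smoother is **$\beta$-stable** if

$$
\sup_{K}\ \max_{0\le k\le K}\ \mathbb E\big[e(X_k,\hat X_{k|K})^\beta\big]<\infty .
$$

For $\beta=1$ this says that the mean symmetrised Kullback–Leibler divergence between $\mathcal N(0,X_k)$ and $\mathcal N(0,\hat X_{k|K})$ is bounded. For $\beta=2$ it says that $X_k^{-1/2}\hat X_{k|K}X_k^{-1/2}$ and its inverse have bounded mean square distance from the identity.

A relative error is needed for this question. The Wishart transition preserves the mean extent, so if $\mathbb E\operatorname{tr}X_0<\infty$, even the zero matrix has bounded mean error in the extent part of the Gaussian Wasserstein distance used in [4].

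The problem is to find the detection probabilities at which a $\beta$-stable smoother exists.

## III. Review of the model

**Assumption 1.** The kinematic state $\mathbf x_k$ is a Markov chain, independent of the extents. The distribution of $X_0$ is arbitrary, and

$$
X_{k+1}\mid X_0,\dots,X_k\sim\mathcal W(n,X_k/n),\qquad n\ge d .
$$

A detection consists of $N$ independent measurements with distribution $\mathcal N(H\mathbf x_k,X_k)$. □

This is the factorised model of [4, Sec. V] with identity extent transformation, unit scaling factor and no sensor noise. Let $Z_k$ be the scatter matrix of the measurements about their centroid. Given the states, $Z_k\sim\mathcal W(N-1,X_k)$.

**Assumption 2.** The sequence $\delta_0,\dots,\delta_{K-1}$ is a Markov chain, independent of the states and the measurement noise, with

$$
\Pr(\delta_{k+1}=1\mid\delta_k=0)=p,\qquad \Pr(\delta_{k+1}=0\mid\delta_k=1)=q,
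$$

where $p,q\in(0,1)$. The track begins and ends with a detection: $\delta_0=\delta_K=1$. □

An occlusion lasts $1/p$ scans on average. Independent detections with probability $p_{\rm D}$ are the case $p=1-q=p_{\rm D}$.

**Assumption 3.** $n-d+1\ge3\beta$ and $N>d+2\beta$. □

Assumptions 1–3 hold throughout. The results are expressed through the moments

$$
m_i(s)=\mathbb E\Big[\Big(\frac{\chi^2_{n-i+1}}{n}\Big)^{s}\Big]
=\Big(\frac2n\Big)^{s}\frac{\Gamma(\alpha_i+s)}{\Gamma(\alpha_i)},\qquad \alpha_i=\frac{n-i+1}{2},
$$

for $i=1,\dots,d$ and $s>-\alpha_i$.

For a time $k$ without a detection, $a=k-r$ and $b=k+l$ denote the nearest earlier and later detection times. We write $L=r+l$ and $\tau=r/L$.

The weighted geometric mean of positive definite matrices is

$$
X\#_\tau Y=X^{1/2}\big(X^{-1/2}YX^{-1/2}\big)^{\tau}X^{1/2}.
$$

It commutes with congruences and is monotone in both arguments. It satisfies $(X\#_\tau Y)^{-1}=Y^{-1}\#_{1-\tau}X^{-1}$, and $G=X\#_{1/2}Y$ solves $GX^{-1}G=Y$; see [17], [18].

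## IV. Optimal smoothing

Define

$$
g_{\rm S}=\sqrt{m_d(\beta/2)\,m_d(-\beta/2)},\qquad
p_{\rm S}=1-\frac1{g_{\rm S}}
=1-\frac{\Gamma(\alpha_d)}{\sqrt{\Gamma(\alpha_d+\frac\beta2)\,\Gamma(\alpha_d-\frac\beta2)}} .
$$

### A. Lower bound

**Theorem 1.** At the centre of a gap, $r=l$, every smoother satisfies

$$
\mathbb E\big[e(X_k,\hat X_{k|K})^\beta\mid\delta\big]\ge c\,g_{\rm S}^{L}.
$$

No smoother is $\beta$-stable if $p\le p_{\rm S}$.

Both statements remain true if the transition mean is $M(\mathbf x_k)X_kM(\mathbf x_k)^{\mathsf T}$, for any invertible matrix function $M$, and the measurement likelihood is any function of the current state. □

The proof is in Appendix B. The extension covers the full factorised model of [4], including turning objects and sensor noise.

### B. A closed form smoother

**Table II. Geometric smoother**

If $\delta_k=1$, set $\hat X_{k|K}=Z_k/(N-1)$. Otherwise,

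$$
\begin{aligned}
\hat X_{k|K}&=\frac{\kappa}{N-1}\,Z_a\#_\tau Z_b,\\
\kappa&=\big(U_{l,r}/U_{r,l}\big)^{1/(2\beta)},\\
U_{r,l}&=m_d(-\beta l/L)^{r}\;m_d(\beta r/L)^{l}.
\end{aligned}
$$

**Theorem 2.** At every time without a detection, the smoother in Table II satisfies

$$
\mathbb E\big[e(X_k,\hat X_{k|K})^\beta\mid\delta\big]\le C\,L^{2d-2}g_{\rm S}^{L}.
$$

It is $\beta$-stable if $p>p_{\rm S}$. Hence a $\beta$-stable smoother exists if and only if $p>p_{\rm S}$. □

The proof is in Appendix C. The smoother uses neither the kinematic model nor $p$ and $q$. It is designed for stability, and it does not average over neighbouring scans when detections are dense. The proof allows $Z_a$ and $Z_b$ to be replaced by any estimates whose error factors have bounded moments of order $\beta$ and are jointly independent of the transition noise in the gap.

## V. Limits of the GIW smoother, filters and linear smoothers

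### A. The GIW smoother

Consider the recursions in [4, Tables V–VII] with $M_{\mathbf x}=I$, started from any $v>2d+2$ and $V\succ0$. Their estimate is $V_{k|K}/(v_{k|K}-2d-2)$. For $n>d+1$, define

$$
\mu=\frac{n}{n-d-1},\qquad g_{\rm GIW}=\mu^\beta m_1(\beta),\qquad p_{\rm GIW}=1-\frac1{g_{\rm GIW}}.
$$

**Theorem 3.** Let $n>2d+2$ and $N\ge d+2$. The GIW smoother is not $\beta$-stable if $p\le p_{\rm GIW}$. For $\beta=1$, $p_{\rm GIW}=(d+1)/n$. □

The proof is in Appendix D. The backward pass multiplies the information from the end of a gap by about $\mu$ per step, while the degrees of freedom stay bounded. We do not claim that the GIW smoother is stable above $p_{\rm GIW}$.

### B. Filters

Define

$$
\rho_+=m_1(\beta)^{1/\beta},\qquad \rho_-=m_d(-\beta)^{1/\beta},\qquad
g_{\rm F}=(\rho_+\rho_-)^{\beta/2},\qquad p_{\rm F}=1-\frac1{g_{\rm F}}.
$$

**Theorem 4.** A $\beta$-stable filter exists if and only if $p>p_{\rm F}$. □

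The proof is in Appendix E.

### C. Linear smoothers

A smoother is *linear* if $\hat X_{k|K}=\sum_{j:\delta_j=1}w_jZ_j$, where the weights $w_j\ge0$ may depend on $k$, $K$ and $\delta$ in any way. The GIW smoother has this form, apart from its prior and its rank one innovation terms.

For each $i$, let $s_i\in(0,\beta)$ be the unique solution of

$$
\rho_-^{\,s}\,m_i(s)=\rho_+^{\,\beta-s}\,m_i(s-\beta),\tag{1}
$$

and let $h_i$ be the common value of the two sides. Define

$$
g_{\rm L}=\max_i\sqrt{h_i},\qquad p_{\rm L}=1-\frac1{g_{\rm L}}.
$$

**Theorem 5.** A $\beta$-stable linear smoother exists if $p>p_{\rm L}$, and none exists if $p<p_{\rm L}$. Moreover,

$$
0<p_{\rm S}<p_{\rm L}<p_{\rm F}.
$$

□

The proof, including existence and uniqueness of $s_i$, is in Appendix F.

## VI. Comparison of the critical values

Table III evaluates the formulas above. No simulation is involved.

**Table III. Critical values of $p$, in per cent**

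| $d$ | $n$ | $\beta$ | $p_{\rm GIW}$ | $p_{\rm F}$ | $p_{\rm L}$ | $p_{\rm S}$ |
|---|---|---|---|---|---|---|
| 2 | 100 | 2 | 7.75 | 4.95 | 1.74 | 1.02 |
| 2 | 100 | 1 | 3.00 | 1.51 | 0.49 | 0.25 |
| 2 | 10 | 1 | 30.0 | 16.3 | 5.70 | 3.07 |
| 3 | 10 | 1 | 40.0 | 22.5 | 7.59 | 3.50 |

In each row, the best filter tolerates longer occlusions than the GIW smoother. The simulations in [4] use $n=100$ and independent detections with $p_{\rm D}\ge0.25$, which is above the values in the first two rows. For that $n$, the thresholds matter when misses come in bursts.

Stirling's formula gives $\log m_i(s)=(s^2-is)/n+O(n^{-2})$. Hence, as $n\to\infty$,

$$
\begin{aligned}
n\,p_{\rm GIW}&\to\beta^2+d\beta,\\
n\,p_{\rm F}&\to\beta^2+(d-1)\beta/2,\\
n\,p_{\rm L}&\to\max_{i}\frac{\beta(2\beta+i-1)(2\beta+d-i)(3\beta+d-1)}{2(4\beta+d-1)^2},\\
n\,p_{\rm S}&\to\beta^2/4 .
\end{aligned}
$$

Only the last limit is independent of the dimension, and $p_{\rm GIW}/p_{\rm S}\to4(1+d/\beta)$.

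The separation is largest for low moments. Fix $n$ and $d\ge2$, and let $\zeta_i=\psi(\alpha_i)+\log(2/n)$ be the derivative of $\log m_i$ at zero. As $\beta\to0$,

$$
p_{\rm S}\sim\frac{\psi'(\alpha_d)}8\beta^2,\qquad
p_{\rm F}\sim\frac{\zeta_1-\zeta_d}2\beta,\qquad
p_{\rm L}=\frac\beta2\max_i\frac{(\zeta_1-\zeta_i)(\zeta_i-\zeta_d)}{\zeta_1-\zeta_d}+O(\beta^2).
$$

So for small $p$, smoothing can control moments up to order $\sqrt p$, and filtering only up to order $p$. Linear smoothers reach order $\sqrt p$ in the plane, but only order $p$ when $d\ge3$.

## VII. Conclusions and future work

Under Assumptions 1–3, the extent can be smoothed with a bounded relative error moment exactly when $p>p_{\rm S}$, and geometric interpolation across the gaps suffices. Filters and linear smoothers need strictly more detections. These statements concern the Wishart transition as specified, also over long gaps. They do not apply to objects whose extent is known to be rigid.

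The bound in Theorem 2 also holds in the conditional model [2] with the same extent transition, since the extents and scatter matrices have the same joint law there. We have not proved Theorem 1 for that model, where the kinematic increments carry information about the extents inside a gap. The boundary case $p=p_{\rm L}$ and the case $N\le d+2\beta$ are also left open.

## Appendix

### A. Preliminary results

The sequence $\delta$ is independent of the states and the measurement noise. Except in Lemma 6, we therefore treat it as fixed.

Let $\Delta_i(P)$ be the $i$th leading principal minor of a positive definite matrix $P$, with $\Delta_0=1$. The *pivots* of $P$ are $D_i=\Delta_i/\Delta_{i-1}$, so $D_1=P_{11}$. For $0\le j\le d-1$, write $j'=d-1-j$ and

$$
\overline\Pi_j(P)=\lambda_1(P)\cdots\lambda_j(P),\qquad
\underline\Pi_j(P)=D_2(P)\cdots D_{j+1}(P).
$$

Empty products equal one. Let $W_t$ have the law of $X_t$ started from $X_0=I$, and put

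$$
m_i^+(s)=m_i(s),\qquad m_i^-(s)=m_{d+1-i}(-s).
$$

With $\phi_\pm(\theta)=m_1^\pm(-\theta)$, the gamma function formula gives

$$
m_i^\pm(s)=\frac{\phi_\pm(\frac{i-1}2-s)}{\phi_\pm(\frac{i-1}2)}.\tag{2}
$$

We realise the model as follows. Let $T_j=S_j^{1/2}O_j$, where $S_j\sim\mathcal W(n,I/n)$ and $O_j$ is uniform on the orthogonal group. Let $\Xi_j\sim\mathcal W(N-1,I)$. Take all of these independent, and set

$$
G_j=X_0^{1/2}T_1\cdots T_j,\qquad X_j=G_jG_j^{\mathsf T},\qquad Z_j=G_j\Xi_jG_j^{\mathsf T}.
$$

The ends of a gap, seen from time $k$, are

$$
A=G_k^{-1}X_aG_k^{-\mathsf T},\qquad B=G_k^{-1}X_bG_k^{-\mathsf T}.
$$

**Lemma 1.**

(i) $W_t^{\pm1}$ is orthogonally invariant. Its pivots are independent, each is a product of $t$ i.i.d. factors, and $\mathbb E[D_i(W_t^{\pm1})^s]=m_i^\pm(s)^t$.

(ii) $\mathbb E\|W_t^{\pm1}\|^\beta\le C\rho_\pm^{\beta t}$.

(iii) $A$ and $B$ are independent, with the laws of $W_r^{-1}$ and $W_l$.

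(iv) $\mathbb E[e(X_j,Z_j)^\beta]\le C$, and $\xi=\max\{e(X_a,Z_a),e(X_b,Z_b)\}$ is independent of the $T_j$. □

*Proof:* (i) Invariance follows from that of the transition. By the Bartlett decomposition [16], the Cholesky factor of $W_t$ is distributed as a product of $t$ independent lower triangular matrices. Their squared diagonal entries are independent with laws $\chi^2_{n-i+1}/n$. This proves the claim for $W_t$. If $J$ reverses the coordinates, then $D_i(W^{-1})=1/D_{d+1-i}(JWJ)$, which proves it for $W_t^{-1}$.

(ii) Bound the norm by the trace. Each diagonal entry has the law of $D_1$.

(iii) $B$ is built from $T_{k+1},\dots,T_b$, and $A^{-1}=(T_k^{\mathsf T}\cdots T_{a+1}^{\mathsf T})(T_k^{\mathsf T}\cdots T_{a+1}^{\mathsf T})^{\mathsf T}$. The left and right singular vectors of $T_j$ are independent and uniform, so $T_j^{\mathsf T}$ has the same law as $T_j$.

(iv) We have $e(X_j,Z_j)=\max\{\|\Xi_j\|,\|\Xi_j^{-1}\|\}$. The diagonal entries of $\Xi_j^{-1}$ have law $1/\chi^2_{N-d}$, and $N-d>2\beta$. ∎

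The next two lemmas reduce moments of the inverse of a matrix sum to scalar moments.

**Lemma 2.** Let $P=W_t^{\pm1}$, with $t\ge1$. For $0\le j\le d-1$ and $0\le s\le\beta$,

$$
\mathbb E\big[\underline\Pi_j(P)^{1/2}P_{11}^{-j/2-s}\big]=m_{j+1}^\pm(-s)^t,\tag{3}
$$

$$
\mathbb E\big[\overline\Pi_j(P)^{1/2}P_{11}^{-j/2-s}\big]\le C\,t^{d-1}m_{j+1}^\pm(-s)^t.\tag{4}
$$

□

*Proof:* Drop the signs and put $\theta=j/2+s$. By (2),

$$
\prod_{i=2}^{j+1}m_i(1/2)=\frac1{\phi(j/2)},\qquad m_{j+1}(-s)=\frac{\phi(\theta)}{\phi(j/2)}.
$$

So (3) follows from Lemma 1(i).

For (4), write $P=O^{\mathsf T}\operatorname{diag}(\lambda_1,\dots,\lambda_d)O$, with $O$ uniform and independent of the eigenvalues. Let $O_{[i]}$ be its leading $i\times i$ block. The Cauchy–Binet formula gives

$$
(\det O_{[i]})^2\,\lambda_1\cdots\lambda_i\le\Delta_i(P)\le\lambda_1\cdots\lambda_i .
$$

With probability at least $1/2$, all $(\det O_{[i]})^2$ exceed a constant $c$, and then $D_i\asymp\lambda_i$ for every $i$. Hence, uniformly for exponents $x_i$ in a bounded set,

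$$
\mathbb E\prod_i\lambda_i^{x_i}\le C\,\mathbb E\prod_iD_i^{x_i}=C\prod_im_i(x_i)^t.\tag{5}
$$

Split $\theta=\theta_1+\dots+\theta_d$, where

$$
\theta_i=\min\Big\{\tfrac12,\big(\theta-\tfrac{i-1}2\big)_+\Big\}\quad(i<d),\qquad
\theta_d=\big(\theta-\tfrac{d-1}2\big)_+ .
$$

Let $\epsilon=\epsilon_0/t$, with $\epsilon_0$ a small constant. Put $\tilde\theta_i=(1-\epsilon)\theta_i$ for $i<d$, and $\tilde\theta_d=\theta-\sum_{i<d}\tilde\theta_i$.

Let $u$ be the first column of $O$. Since $P_{11}\ge\lambda_iu_i^2$ and $P_{11}\ge\lambda_d$,

$$
P_{11}^{-\theta}\le\prod_{i\le d}\lambda_i^{-\tilde\theta_i}\prod_{i<d}|u_i|^{-(1-\epsilon)}.
$$

The vector $(u_i^2)$ is Dirichlet with all parameters $1/2$, so the last product has mean at most $C\epsilon^{-(d-1)}$.

Now apply (5) with $x_i=\frac12\mathbf 1_{i\le j}-\tilde\theta_i$. At $\epsilon=0$, these exponents are $0$ for $i\le j$ and $-\theta_i$ for $i>j$. By (2), the product then telescopes:

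$$
\prod_{i>j}m_i(-\theta_i)=\frac{\phi(\theta)}{\phi(j/2)}=m_{j+1}(-s).
$$

We have $\theta_d\le\beta<\alpha_d$, and $\theta_i\le\frac12<\alpha_i$ for $i<d$. Thus for small $\epsilon_0$ the exponents stay in a compact set on which every $\log m_i$ is Lipschitz. Passing from $\epsilon=0$ to $\epsilon=\epsilon_0/t$ therefore changes the right side of (5) by a bounded factor. ∎

**Lemma 3.** Let $P$ and $Q$ be independent, orthogonally invariant and positive definite, and let $\sigma=\beta+(d-1)/2$. Then

$$
\mathbb E\|(P+Q)^{-1}\|^\beta\le C\sum_{j=0}^{d-1}
\mathbb E\,\frac{\big(\overline\Pi_j(P)\,\overline\Pi_{j'}(Q)\big)^{1/2}}{(P_{11}+Q_{11})^{\sigma}},\tag{6}
$$

and, for each $j$,

$$
\mathbb E\|(P+Q)^{-1}\|^\beta\ge c\;
\mathbb E\,\frac{\big(\underline\Pi_j(P)\,\underline\Pi_{j'}(Q)\big)^{1/2}}{(P_{11}+Q_{11})^{\sigma}}.\tag{7}
$$

□

*Proof:* Fix $S\succ0$, and let $u$ and $y$ be uniform on the unit sphere. The map $u\mapsto S^{1/2}u/\|S^{1/2}u\|$ has Jacobian $(\det S)^{1/2}(u^{\mathsf T}Su)^{-d/2}$. Therefore

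$$
\|S^{-1}\|^\beta\asymp\mathbb E_y(y^{\mathsf T}S^{-1}y)^\beta
=(\det S)^{1/2}\,\mathbb E_u(u^{\mathsf T}Su)^{-d/2-\beta}.
$$

Take $S=P+Q$, which is orthogonally invariant. Then

$$
\mathbb E\|S^{-1}\|^\beta\asymp\mathbb E\big[(\det S/S_{11})^{1/2}\,S_{11}^{-\sigma}\big].\tag{8}
$$

For the upper bound, $S_{11}\ge\lambda_d(S)$ gives $\det S/S_{11}\le\overline\Pi_{d-1}(S)$. Compress $P$ and $Q$ to the span of the $d-1$ leading eigenvectors of $S$. The determinant of the sum of the compressions is $\overline\Pi_{d-1}(S)$. It expands into a signed sum of products of a $j\times j$ minor of the first and a $j'\times j'$ minor of the second. These minors are at most $\overline\Pi_j(P)$ and $\overline\Pi_{j'}(Q)$ in modulus. This proves (6).

For the lower bound, let a tilde denote the Schur complement of the $(1,1)$ entry. Then $\det S/S_{11}=\det\tilde S$. Also $\tilde S\succeq\tilde P+\tilde Q$, because $z^{\mathsf T}\tilde Sz$ is the minimum of the quadratic form of $S$ over the first coordinate.

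The law of $Q$ is invariant under orthogonal maps that fix the first axis. We may thus replace $\tilde Q$ by $O\tilde QO^{\mathsf T}$, with $O$ an independent uniform orthogonal matrix, and leave $Q_{11}$ unchanged. Diagonalise $\tilde P$ and $\tilde Q$, and keep one term of the Cauchy–Binet expansion of $\det(\tilde P+O\tilde QO^{\mathsf T})$. This term is $\overline\Pi_j(\tilde P)\,\overline\Pi_{j'}(\tilde Q)$ times the square of a $j'\times j'$ minor of a uniform orthogonal matrix. The modulus of that minor has positive mean, so

$$
\mathbb E_O\det(\tilde P+O\tilde QO^{\mathsf T})^{1/2}\ge c\,\big(\overline\Pi_j(\tilde P)\,\overline\Pi_{j'}(\tilde Q)\big)^{1/2}.
$$

Finally, $\overline\Pi_j(\tilde P)\ge\Delta_j(\tilde P)=\underline\Pi_j(P)$, and likewise for $Q$. With (8), this proves (7). ∎

**Lemma 4.** With $U_{r,l}$ as in Table II,

$$
\mathbb E\|A\#_\tau B\|^\beta\le CL^{2d-2}U_{r,l},\qquad
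\mathbb E\|(A\#_\tau B)^{-1}\|^\beta\le CL^{2d-2}U_{l,r}.
$$

If $r=l$, then $\mathbb E\|A\#_{1/2}B\|^\beta\ge c\,g_{\rm S}^L$. □

*Proof:* Put $P=A^{-1}$ and $Q=B^{-1}$, which have the laws of $W_r$ and $W_l^{-1}$. Simultaneous diagonalisation by congruence gives unit vectors $y_i$ and numbers $x_i,z_i>0$ such that

$$
(P+tQ)^{-1}=\sum_i\frac{y_iy_i^{\mathsf T}}{x_i+tz_i},\qquad
A\#_\tau B=\sum_i\frac{y_iy_i^{\mathsf T}}{x_i^{1-\tau}z_i^{\tau}} .
$$

The norm of each sum lies between its largest coefficient and $d$ times that coefficient. We use the beta integral

$$
\int_0^\infty\frac{t^{\theta'-1}\,dt}{(x+tz)^{\theta+\theta'}}
=\operatorname{Beta}(\theta,\theta')\,x^{-\theta}z^{-\theta'}.\tag{9}
$$

With $b_0=\operatorname{Beta}((1-\tau)\beta,\tau\beta)$, it gives, uniformly in $\tau$,

$$
\|A\#_\tau B\|^\beta\asymp\frac1{b_0}\int_0^\infty\|(P+tQ)^{-1}\|^\beta\,t^{\tau\beta-1}\,dt .
$$

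Take expectations and apply Lemma 3 to $P$ and $tQ$. The $j$th term contains the factor $t^{j'/2}$. Integrate it by (9), with

$$
\theta=\tfrac j2+(1-\tau)\beta,\qquad \theta'=\tfrac{j'}2+\tau\beta,\qquad \theta+\theta'=\sigma .
$$

By independence, the result is

$$
\frac{\operatorname{Beta}(\theta,\theta')}{b_0}\;
\mathbb E\big[\Pi_j(P)^{1/2}P_{11}^{-\theta}\big]\;
\mathbb E\big[\Pi_{j'}(Q)^{1/2}Q_{11}^{-\theta'}\big],\tag{10}
$$

where $\Pi=\overline\Pi$ in the upper bound and $\Pi=\underline\Pi$ in the lower bound. Note that $m^-_{j'+1}(-s)=m_{j+1}(s)$.

For $\tau=1/2$ and $j=d-1$, the prefactor in (10) is a positive constant. By (3), the two expectations have product $m_d(-\beta/2)^rm_d(\beta/2)^r=g_{\rm S}^L$. This is the lower bound.

In general the prefactor is at most one, since the beta function decreases in each argument. By (4),

$$
\mathbb E\|A\#_\tau B\|^\beta\le CL^{2d-2}\sum_{i=1}^dm_i(-(1-\tau)\beta)^r\,m_i(\tau\beta)^l .
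$$

The logarithm of the $i$th term is $L$ times the value at $\alpha=\alpha_i$ of

$$
\tau\log\Gamma(\alpha-(1-\tau)\beta)+(1-\tau)\log\Gamma(\alpha+\tau\beta)-\log\Gamma(\alpha).
$$

This function decreases in $\alpha$, because $\psi$ is concave. So the largest term has $i=d$, and it equals $U_{r,l}$.

The bound for the inverse follows from $(A\#_\tau B)^{-1}=B^{-1}\#_{1-\tau}A^{-1}$, which exchanges the roles of $r$ and $l$. ∎

**Lemma 5.** $U_{r,l}U_{l,r}\le g_{\rm S}^{2L}$. □

*Proof:* By the product formula for the gamma function,

$$
\Phi(s):=\log\big(m_d(s)m_d(-s)\big)=-\sum_{t=0}^\infty\log\Big(1-\frac{s^2}{(\alpha_d+t)^2}\Big).
$$

The claim is that $\tau\Phi((1-\tau)\beta)+(1-\tau)\Phi(\tau\beta)\le\Phi(\beta/2)$. We compare the series term by term.

Put $y=\beta^2/(\alpha_d+t)^2$, so that $y\le4/9$ by Assumption 3. Put $z=\tau(1-\tau)\le1/4$. By concavity of the logarithm, it suffices to show that

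$$
\frac{\tau}{1-y(1-\tau)^2}+\frac{1-\tau}{1-y\tau^2}
=\frac{1-y(1-3z)}{1-y(1-2z)+y^2z^2}\le\frac1{1-y/4}.
$$

After clearing denominators, this reads $y(\tfrac14-z)\big(1-y(1+z)\big)\ge0$, which is true. ∎

**Lemma 6.** Let $\mathcal R=\mathbb E[e(X_k,\hat X_{k|K})^\beta\mid\delta]$.

(i) Suppose that $\mathcal R\le C$ at detections and $\mathcal R\le CL^Cg^L$ in gaps. If $(1-p)g<1$, the smoother is $\beta$-stable.

(ii) Suppose that $\mathcal R\ge R_{r,l}\ge0$ in gaps. If $\sum_{r,l\ge1}(1-p)^{r+l}R_{r,l}=\infty$, the smoother is not $\beta$-stable. □

*Proof:* A given pair $(r,l)$ requires $L-1$ consecutive misses, so it has probability at most $(1-p)^{L-2}$. Summation gives (i).

If $r\le k$ and $l\le K-k$, the pair has probability at least $\min\{p,1-q\}\,qp\,(1-p)^{L-2}$. Taking $K=2k\to\infty$ gives (ii). ∎

### B. Proof of Theorem 1

Reveal to the smoother the whole kinematic trajectory and all extents $X_j$ with $j\le a$ or $j\ge b$. Given these, the measurements are independent of $X_k$. If $M$ is not the identity, the known matrices $M(\mathbf x_j)$ can be removed by successive congruences, which leave $e$ unchanged. So we may assume $M=I$.

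The measure $(\det X)^{-(d+1)/2}dX$ is invariant under congruence and inversion. With respect to it, the transition density from $X$ to $Y$ is a constant times

$$
\det(X^{-1}Y)^{n/2}\exp\big(-\tfrac n2\operatorname{tr}X^{-1}Y\big).
$$

Let $F_r(X,Y)$ be the $r$-step density. Put $G=X_a\#_{1/2}X_b$ and $X^*=GX^{-1}G$. The map $X\mapsto X^*$ is a measure preserving involution that exchanges $X_a$ and $X_b$.

The matrix $(Y^*)^{-1}X^*$ is similar to $X^{-1}Y$. Hence $F_1(Y^*,X^*)=F_1(X,Y)$, and integration over the intermediate states gives the same identity for $F_r$.

For $r=l$, the conditional density of $X_k$ is proportional to $F_r(X_a,X)F_r(X,X_b)$. It is therefore invariant under $X\mapsto X^*$. Moreover $X^{-1}X^*=(X^{-1}G)^2$, so $e(X,X^*)=e(X,G)^2$. For any estimate $\hat X$, it follows that

$$
\begin{aligned}
\mathbb E\,e(X_k,\hat X)^\beta
&=\tfrac12\,\mathbb E\big[e(X_k,\hat X)^\beta+e(X_k^*,\hat X)^\beta\big]\\
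&\ge\mathbb E\big[\big(e(X_k,\hat X)\,e(X_k^*,\hat X)\big)^{\beta/2}\big]\\
&\ge\mathbb E\,e(X_k,X_k^*)^{\beta/2}=\mathbb E\,e(X_k,G)^\beta .
\end{aligned}
$$

Thus the geometric mean of the true end points is exactly the Bayes estimate at the centre of the gap.

By congruence invariance, $e(X_k,G)=e(I,A\#_{1/2}B)\ge\|A\#_{1/2}B\|$. Lemma 4 now gives the bound $c\,g_{\rm S}^L$. If $p\le p_{\rm S}$, then $\sum_r((1-p)g_{\rm S})^{2r}=\infty$, and Lemma 6(ii) applies. ∎

### C. Proof of Theorem 2

The factor $N-1$ changes $e$ by at most a constant factor, so we omit it. At detections, the error moment is bounded by Lemma 1(iv).

In a gap, monotonicity of the geometric mean gives

$$
\xi^{-1}X_a\#_\tau X_b\preceq Z_a\#_\tau Z_b\preceq\xi\,X_a\#_\tau X_b .
$$

Hence

$$
e(X_k,\kappa Z_a\#_\tau Z_b)^\beta\le\xi^\beta\Big(\kappa^\beta\|A\#_\tau B\|^\beta+\kappa^{-\beta}\|(A\#_\tau B)^{-1}\|^\beta\Big).
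$$

By Lemmas 1(iv), 4 and 5, the mean of the right side is at most

$$
CL^{2d-2}\big(\kappa^\beta U_{r,l}+\kappa^{-\beta}U_{l,r}\big)
=2CL^{2d-2}\sqrt{U_{r,l}U_{l,r}}\le2CL^{2d-2}g_{\rm S}^L .
$$

Lemma 6(i) completes the proof. ∎

### D. Proof of Theorem 3

Put $\bar d=d+1$. The update in [4] adds $N\delta_k$ to the degrees of freedom. It adds a matrix $Y_k$ to the parameter matrix, with $Y_k\succeq Z_k$ at a detection and $Y_k=0$ otherwise. The prediction keeps $V$ positive definite and gives

$$
v_{k+1|k}-2\bar d=\frac{(n-\bar d)(v_{k|k}-2\bar d)}{n+v_{k|k}-2\bar d}\in(0,n-\bar d).
$$

The smoothing step is

$$
\begin{aligned}
v_{k|K}&=v_{k|k}+\eta^{-1}\big(v_{k+1|K}-v_{k+1|k}-2\bar d^{\,2}/n\big),\\
V_{k|K}&=V_{k|k}+\eta^{-1}\big(V_{k+1|K}-V_{k+1|k}\big),\\
\eta&=1+\big(v_{k+1|K}-v_{k+1|k}-3\bar d\big)/n .
\end{aligned}
$$

Define $u_k=v_{k|K}-v_{k|k-1}-\bar d$ and $\Theta_k=V_{k|K}-V_{k|k-1}$. In these variables, $u_K=N-\bar d\ge1$, $\Theta_K=Y_K$, and

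$$
u_k=N\delta_k+\frac{(n-\bar d)\,u_{k+1}}{n-2\bar d+u_{k+1}},\qquad
\Theta_k=Y_k+\frac{n\,\Theta_{k+1}}{n-2\bar d+u_{k+1}} .
$$

Since $n>2\bar d$, backward induction gives $1\le u_k\le N+n-\bar d$ and $\Theta_k\succeq Y_k$. In particular, $0<v_{k|K}-2\bar d\le2n+N$ for $k\ge1$.

At a miss, the two recursions give $\Theta_k/u_k=\mu\,\Theta_{k+1}/u_{k+1}$. So, inside a gap,

$$
\hat X_{k|K}\succeq\frac{\Theta_k}{2n+N}
=\frac{\mu^l\,u_k}{(2n+N)\,u_b}\,\Theta_b\succeq c\,\mu^lZ_b .
$$

The $(1,1)$ entry of $G_k^{-1}Z_bG_k^{-\mathsf T}$ has the law of $(W_l)_{11}$ times an independent $\chi^2_{N-1}$ variable. Therefore

$$
\mathbb E\,e(X_k,\hat X_{k|K})^\beta\ge c\,\mu^{\beta l}m_1(\beta)^l=c\,g_{\rm GIW}^l .
$$

Apply Lemma 6(ii), keeping only the terms with $r=1$. For $\beta=1$ we have $m_1(1)=1$, so $p_{\rm GIW}=(d+1)/n$. ∎

### E. Proof of Theorem 4

Let the last detection be at $a=k-r$. After congruence by $G_a^{-1}$, the extent $X_k$ becomes $W_r$, and the filter's estimate becomes a matrix independent of $W_r$. Let $y$ be a unit eigenvector of that matrix, with eigenvalue $\lambda$. Then

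$$
e\ge\lambda^{-1}y^{\mathsf T}W_ry\qquad\text{and}\qquad e\ge\lambda\,y^{\mathsf T}W_r^{-1}y .
$$

By Lemma 1(i), the conditional mean of $e^\beta$ given the estimate is at least

$$
\max\{\lambda^{-\beta}\rho_+^{\beta r},\ \lambda^\beta\rho_-^{\beta r}\}\ge g_{\rm F}^r .
$$

Lemma 6(ii), with $l=1$, rules out stability for $p\le p_{\rm F}$.

Conversely, by Lemma 1(ii) and (iv), the filter $(\rho_+/\rho_-)^{r/2}Z_a$ has error moment at most $Cg_{\rm F}^r$. Since $g_{\rm F}>1$, this is at most $Cg_{\rm F}^L$, and Lemma 6(i) applies for $p>p_{\rm F}$. ∎

### F. Proof of Theorem 5

*Step 1: the constants.* On $[0,\beta]$, define

$$
f_i^\pm(s)=\log\big(\rho_\pm^{\,s}\,m_i(\mp s)\big).
$$

These functions are convex and vanish at zero. By Jensen's inequality,

$$
\log\rho_+>\zeta_1\ge\zeta_i\ge\zeta_d>-\log\rho_- .
$$

So their slopes at zero, $\log\rho_\pm\mp\zeta_i$, are positive, and both functions are strictly increasing. Equation (1) reads $f_i^-(s)=f_i^+(\beta-s)$. It therefore has a unique solution $s_i\in(0,\beta)$.

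Next, $h_i<\exp f_i^-(\beta)=m_d(-\beta)m_i(\beta)\le g_{\rm F}^2$, which gives $p_{\rm L}<p_{\rm F}$.

One of $s_d$ and $\beta-s_d$ is at least $\beta/2$. Hence

$$
h_d\ge\min\big\{\rho_-^{\beta/2}m_d(\beta/2),\ \rho_+^{\beta/2}m_d(-\beta/2)\big\}>g_{\rm S}^2 .
$$

Here we used $\rho_-^{\beta/2}>m_d(-\beta/2)$ and $\rho_+^{\beta/2}>m_1(\beta/2)\ge m_d(\beta/2)$. Finally, $g_{\rm S}>1$ because $\Phi(\beta/2)>0$.

*Step 2: reduction to two scans.* Put

$$
P=\rho_+^{-l}B,\qquad Q=\rho_-^{-r}A,\qquad H_{r,l}=\mathbb E\|(P+Q)^{-1}\|^\beta .
$$

We show that the smallest error moment of a linear smoother in the gap is $\asymp H_{r,l}^{1/2}$.

By Lemma 1(ii), $\mathbb E\|P+Q\|^\beta\le C$. As in Appendix C, the linear estimate

$$
H_{r,l}^{1/(2\beta)}\big(\rho_-^{-r}Z_a+\rho_+^{-l}Z_b\big)
$$

then has error moment at most $CH_{r,l}^{1/2}$.

For the converse, take any weights, not all zero. Put

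$$
\tilde Z_j=G_k^{-1}Z_jG_k^{-\mathsf T},\qquad \tilde X=\sum_jw_j\tilde Z_j,\qquad \omega^\beta=\mathbb E\|\tilde X\|^\beta .
$$

By Lemma 1(i), $\mathbb E[(\tilde Z_{k\pm t})_{11}^\beta]\asymp\rho_\pm^{\beta t}$. Hence

$$
w_{k\pm t}\le C\,\omega\,\rho_\pm^{-t}.\tag{11}
$$

Let $\mathcal G$ be the $\sigma$-field generated by $T_{a+1},\dots,T_b$. Let $y$ be a $\mathcal G$-measurable unit eigenvector for the smallest eigenvalue of $P+Q$. Fix $\epsilon=\min\{1,\beta\}/2$. The transitions outside the gap are independent of $\mathcal G$ and orthogonally invariant, so for $t\ge0$,

$$
\begin{aligned}
\mathbb E\big[(y^{\mathsf T}\tilde Z_{b+t}y)^\epsilon\mid\mathcal G\big]&\le C\,m_1(\epsilon)^t\,(y^{\mathsf T}By)^\epsilon,\\
\mathbb E\big[(y^{\mathsf T}\tilde Z_{a-t}y)^\epsilon\mid\mathcal G\big]&\le C\,m_d(-\epsilon)^t\,(y^{\mathsf T}Ay)^\epsilon .
\end{aligned}
$$

Since $\epsilon<\beta$, we have $m_1(\epsilon)<\rho_+^\epsilon$ and $m_d(-\epsilon)<\rho_-^\epsilon$. Use (11) and the subadditivity of $x\mapsto x^\epsilon$, and sum the two geometric series. This gives

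$$
\mathbb E\big[(y^{\mathsf T}\tilde Xy)^\epsilon\mid\mathcal G\big]\le C\,\omega^\epsilon\,\lambda_d(P+Q)^\epsilon .
$$

Jensen's inequality for $x\mapsto x^{-\beta/\epsilon}$ now yields

$$
\mathbb E\|\tilde X^{-1}\|^\beta\ge\mathbb E(y^{\mathsf T}\tilde Xy)^{-\beta}\ge c\,\omega^{-\beta}H_{r,l}.
$$

The error moment is therefore at least $\max\{\omega^\beta,\ c\,\omega^{-\beta}H_{r,l}\}\ge c\,H_{r,l}^{1/2}$.

*Step 3: growth of $H_{r,l}$.* For $i=j+1$, put

$$
\theta=\tfrac j2+\beta-s_i,\qquad \theta'=\tfrac{j'}2+s_i,\qquad \theta+\theta'=\sigma .
$$

In the $j$th term of (6), use $(P_{11}+Q_{11})^{-\sigma}\le P_{11}^{-\theta}Q_{11}^{-\theta'}$. By (4) and (1),

$$
H_{r,l}\le CL^{2d-2}\sum_i\big(\rho_+^{\beta-s_i}m_i(s_i-\beta)\big)^l\big(\rho_-^{s_i}m_i(s_i)\big)^r
\le CL^{2d-2}g_{\rm L}^{2L}.
$$

Use $Z_k$ as the estimate at detections. Step 2 and Lemma 6(i) then give a stable linear smoother for $p>p_{\rm L}$.

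For the lower bound, take the index $i$ with $h_i=g_{\rm L}^2$. By (3), the weight

$$
\Omega=h_i^{-L}\big(\underline\Pi_j(P)\,\underline\Pi_{j'}(Q)\big)^{1/2}P_{11}^{-\theta}Q_{11}^{-\theta'}
$$

has mean one. Let $\mathbb E^*$ denote expectation under the probability measure with density $\Omega$. By (7),

$$
H_{r,l}\ge c\,h_i^L\;\mathbb E^*\exp\big(-\sigma\,|\log P_{11}-\log Q_{11}|\big).\tag{12}
$$

By Lemma 1(i), under the new measure $\log P_{11}$ and $\log Q_{11}$ are sums of $l$ and $r$ i.i.d. variables, obtained by exponential tilting. By (2), the summands have means $-(f_i^+)'(\beta-s_i)$ and $-(f_i^-)'(s_i)$, respectively. Both means are negative, by Step 1.

Let $r,l\to\infty$ with

$$
\frac rl\to\frac{(f_i^+)'(\beta-s_i)}{(f_i^-)'(s_i)} .
$$

By the law of large numbers, $(\log P_{11}-\log Q_{11})/L\to0$ in probability under the new measure. So (12) gives $H_{r,l}\ge g_{\rm L}^{2L}\exp(-o(L))$ along this sequence.

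If $p<p_{\rm L}$, the terms $(1-p)^LH_{r,l}^{1/2}$ are then unbounded. By Step 2 and Lemma 6(ii), no linear smoother is $\beta$-stable. ∎
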